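\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}
\newcommand{\RR}{\mathbb R}

\begin{document}
\title{Asymptotic flocking for the Cucker-Smale model with\\ logarithmically growing time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cucker-Smale model with a continuous time delay $\tau(t)$, common to all agents, which need not be bounded. If the influence function is continuous, has supremum $K<\infty$ and is at least a positive multiple of $1/(1+r)$, we prove unconditional flocking whenever $\limsup_{t\to\infty}K\tau(t)/\log t<1$. The constant $1$ is optimal for two agents, and in dimension at least two the logarithmic order is optimal in this class for any number of agents. For thinner tails we give sufficient conditions linking the tail to the growth of the delay, and we show that for four or more agents non-integrability of the influence function alone is no longer enough.
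\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34D05, 34K20, 34K25, 92D50

\noindent\textbf{Keywords:} Cucker-Smale model, unbounded time delay, unconditional flocking

\section{Introduction}

The Cucker-Smale model \cite{CS} describes agents that adjust their velocities to those of the others, with a strength given by an influence function $\psi$ of their distance. The basic question is whether the group flocks, that is, whether it stays together while the velocities align. For nonincreasing $\psi$, this happens for all initial data when $\psi$ is not integrable \cite{HaLiu}.

Since information takes time to travel, it is natural to ask how much delay this conclusion tolerates. The results of \cite{CH,CL,PT} involve restrictions on the size of the delay or on the data. Rodriguez Cartabia \cite{Cartabia} proved unconditional flocking for every constant delay; see \cite{H} for a first-order counterpart. Continelli \cite{Cont} treated all bounded time-dependent delays and dropped the monotonicity of $\psi$, obtaining exponential flocking, uniformly in the number of agents, under the condition
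\begin{equation}\label{old}
\int_0^{\infty}\min_{[0,r]}\psi\,dr=\infty .
\end{equation}
Later works allow communication failures, pair-dependent delays and directed networks \cite{Cont2,CCP,CCP2}, still with bounded delays. In \cite{HRC} the delays depend on the state, and flocking is obtained by proving that they stay bounded. The infinite memory in \cite{PW} acts through an exponentially fading kernel which does not depend on the positions.

Here we remove the boundedness of the delay from the theorem of \cite{Cont}, and we show by examples how far this can go. We know of no earlier unconditional flocking result for this model with an unbounded delay. Tracking the constants in \cite{Cartabia,Cont} is not enough. With delays up to $H$, the fraction of the velocity diameter gained there in a few delay intervals is the \emph{product} of the smallest weight and a factor exponentially small in $H$. If $\psi(r)\sim1/r$ and $H$ is proportional to $\log t$, the resulting a priori rate is integrable in time and gives no decay. Our main estimate replaces the product by a \emph{minimum}. A second estimate, for thinner tails, exploits the fact that a moving cluster is far from its own past positions.

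\medskip
Let $N\ge2$ agents have positions $x_i(t)\in\RR^d$ and velocities $v_i(t)\in\RR^d$, and write $\sigma(t):=t-\tau(t)$. As in \cite{Cont}, we consider, for $t>0$ and $i=1,\dots,N$,
\begin{equation}\label{cs}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j:j\ne i}a_{ij}(t)\big(v_j(\sigma(t))-v_i(t)\big),
\end{equation}
where
$$a_{ij}(t):=\frac1{N-1}\,\psi\big(|x_i(t)-x_j(\sigma(t))|\big).$$
Throughout, $\psi:[0,\infty)\to(0,\infty)$ is continuous and bounded, and
$$K:=\|\psi\|_\infty,\qquad \phi(r):=\min_{[0,r]}\psi,\qquad \Phi(r):=\int_0^r\phi(s)\,ds .$$
The delay $\tau:[0,\infty)\to[0,\infty)$ is continuous. We measure its growth by an \emph{envelope}, that is, a nondecreasing function $h:[0,\infty)\to[1/K,\infty)$ such that, for some constant $C_h$,
\begin{equation}\label{env}
\tau(t)\le h(t),\qquad h(t^2)\le C_h\,h(t),\qquad\forall t\ge0 .
\end{equation}
Typical envelopes are constants and powers of iterated logarithms. We set
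$$\gamma:=\limsup_{t\to\infty}\frac{K h(t)}{\log t}.$$
During one delay the group may travel a distance of order $h(t)$, so we shall also need
\begin{equation}\label{sub}
\lim_{t\to\infty}\frac{\log\phi(Ch(t))}{\log t}=0,\qquad\forall C>0 .
\end{equation}
This is automatic if $h$ is bounded. It also holds if $\gamma<\infty$ and $\psi$ is bounded below by a multiple of a negative power of $1+r$.

The initial data $x_i,v_i$ are continuous functions on $[-\bar\tau,0]$, where $\bar\tau$ is such that $\sigma\ge-\bar\tau$. For existence of solutions see \cite{HL}; uniqueness is not needed. We fix positive numbers $R\ge\max_i\max_{[-\bar\tau,0]}|v_i|$ and $X_0\ge d_X(0)$, where
$$d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|,$$
and we put $D_0:=\max_{i,j}\max_{s,s'\in[-\bar\tau,0]}|v_i(s)-v_j(s')|$.

\begin{defn}
A solution of \eqref{cs} exhibits \emph{asymptotic flocking} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
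\end{defn}

\begin{thm}[Unconditional flocking]\label{main}
Let $h$ be an envelope of $\tau$ satisfying \eqref{sub}. Assume one of the following:
\begin{itemize}
\item[\rm(a)] $\gamma<1$ and $\displaystyle\int_0^\infty\frac{\phi(r)}{h(r)}\,dr=\infty$;
\item[\rm(b)] $\displaystyle\gamma<\frac1{N+3}$, $\ \displaystyle\kappa:=\sup_{r\ge0}r\psi(r)<\infty$ and $\displaystyle\limsup_{r\to\infty}\frac{\Phi(r)}{\log(2+h(r))}=\infty$.
\end{itemize}
Then every solution of \eqref{cs} exhibits asymptotic flocking. More precisely, there are positive constants $d^*,c,T$ such that $d_X(t)\le d^*$ for $t\ge0$ and
\begin{equation}\label{decay}
d_V(t)\le D_0\exp\left(-\frac{c\,t}{h(2t)}\min\left\{\frac{\phi(d^*+Rh(2t))}{h(2t)^2},\,e^{-Kh(2t)}\right\}\right),\quad\forall t\ge T .
\end{equation}
In particular $d_V(t)\le D_0\exp(-t^{1-\gamma-o(1)})$. If $\gamma<1$ and $\int_0^\infty\phi/h^3\,dr=\infty$, then $d^*,c,T$ depend only on $\psi,h,R,X_0$, and not on $N$.
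\end{thm}

For constant $h$, both (a) and the last hypothesis reduce to \eqref{old}. We thus recover the exponential flocking of \cite{Cont}, with constants independent of $N$.

\begin{cor}\label{cor}
Suppose that $\inf_{r\ge0}(1+r)\psi(r)>0$, as is the case for $\psi(r)=K(1+r^2)^{-\beta}$ with $0\le\beta\le1/2$. If
$$\limsup_{t\to\infty}\frac{K\tau(t)}{\log t}<1,$$
then every solution of \eqref{cs} exhibits asymptotic flocking.
\end{cor}

Indeed, (a) applies with $h(t)=C+\gamma K^{-1}\log(1+t)$ for suitable $C$ and $\gamma<1$. For the classical kernels with $\beta<1/2$, the constants are independent of $N$.

Our second theorem shows that both kinds of restriction in Theorem \ref{main} are needed.

\begin{thm}[Failure of flocking]\label{sharp}\leavevmode
\begin{itemize}
\item[\rm(i)] Let $N=2$, $\psi(0)=K$ and $\gamma_0>1$. There are a continuous delay with $\limsup_{t\to\infty} K\tau(t)/\log t\le\gamma_0$ and a solution for which $d_X$ is unbounded and $d_V\not\to0$.
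\item[\rm(ii)] Let $N\ge3$, $d\ge2$ and $\gamma_0>2$. There are a nonincreasing $\psi$ with $\inf\psi>0$, a continuous delay with $\limsup_{t\to\infty} K\tau(t)/\log t\le\gamma_0$ and a solution for which $d_V\not\to0$.
\item[\rm(iii)] Let $N\ge4$, and let $\psi$ be nonincreasing with $\psi(r)\to0$ as $r\to\infty$. There are a constant $C$, a continuous delay with $\tau(t)\le Ce^{16\Phi(t)/\psi(1)}$ and a solution for which $d_X(t)\to\infty$.
\end{itemize}
\end{thm}

\begin{oss}
By (i), for $N=2$ the constant $1$ in Corollary \ref{cor} is optimal for each nonincreasing kernel covered there, including the classical ones.

To compare (b) with (iii), let $N\ge4$ and let $\psi$ be nonincreasing and equal to $1/(r\log r\log\log r)$ for large $r$, so that \eqref{old} holds. By (b), all solutions flock if $\tau$ has an envelope of size $(\log\log t)^{o(1)}$. By (iii), flocking fails for a delay bounded by a fixed power of $\log\log t$. Hence \eqref{old} is not sufficient, and in (b) it is not enough that the upper limit be positive. On the other hand, if $\psi(r)\sim 1/(r(\log r)^\alpha)$ with $0<\alpha<1$, then (b) covers every delay with $\limsup K\tau(t)/\log t<1/(N+3)$.
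\end{oss}

\begin{oss}
We do not settle the borderline case of Corollary \ref{cor}. For $N\ge3$ and $d\ge2$ we only show that its best constant lies in $[1,2]$. The constant $1/(N+3)$ in (b) is not claimed to be optimal.
\end{oss}

Section 2 contains the two contraction estimates. Theorem \ref{main} is proved in Section 3, and Theorem \ref{sharp} in Section 4.

\section{Preliminaries}

We fix a solution of \eqref{cs} and an envelope with $\gamma<\infty$, and we write $\ell:=1/K$. The use of scalar projections, the maximum principle below and the Gronwall bound \eqref{gron} come from \cite{Cartabia,Cont}.

\begin{lem}\label{max}
Let $t\ge0$ and $t'\in[-\bar\tau,t]$ be such that $\sigma(s)\ge t'$ for all $s\ge t$, and let $e\in\RR^d$. If $\langle v_i,e\rangle\le M$ on $[t',t]$ for all $i$, then the same holds on $[t',\infty)$.
\end{lem}
\begin{proof}
Let $\eta>0$, and suppose that $s>t$ is the first time at which $\langle v_i(s),e\rangle=M+\eta(1+s-t)$ for some $i$. Then $\langle\dot v_i(s),e\rangle\ge\eta$. But $\langle v_j(\sigma(s)),e\rangle\le\langle v_i(s),e\rangle$ for all $j$, so \eqref{cs} gives $\langle\dot v_i(s),e\rangle\le0$. Hence there is no such $s$, and we let $\eta\to0$.
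\end{proof}

In particular $|v_i|\le R$ at all times. The function
$$D(t):=\max_{i,j}\ \sup_{s,s'\ge t}|v_i(s)-v_j(s')|$$
is nonincreasing, and $d_V\le D\le D_0\le2R$.

\begin{defn}
Fix $T_0$ such that $h(s)\le s/2$ for $s\ge T_0$. An interval $[a,b]\subset[T_0,\infty)$ is \emph{$(H,\epsilon)$-admissible} if $H\ge h(2b)$ and $a_{ij}\ge\epsilon/(N-1)>0$ on $[a,b]$ for all $i\ne j$.
\end{defn}

Subintervals of an admissible interval are admissible, and $H\ge\ell$. Moreover,
\begin{equation}\label{reach}
\sigma(s)\ge t-H\qquad\text{whenever } t\in[a,b],\ s\ge t,
\end{equation}
because $\tau(s)\le H$ for $s\le2b$ and $\sigma(s)\ge s/2>b$ for $s>2b$.

Let $[a,b]$ be $(H,\epsilon)$-admissible. We may suppose $D(a)>0$, since otherwise the contraction estimates below are trivial. Given a unit vector $e$, choose an interval $[m,M]$ of length $D(a)$ containing $\langle v_i(s),e\rangle$ for all $i$ and all $s\ge a$, and set
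$$u_i:=\frac{\langle v_i,e\rangle-m}{D(a)},\qquad g_i:=1-u_i .$$
Each of the families $f=u$ and $f=g$ takes values in $[0,1]$ after time $a$ and solves $\dot f_i=\sum_{j\ne i}a_{ij}(f_j(\sigma)-f_i)$. Therefore
\begin{equation}\label{ineq}
\dot f_i(t)\ge-Kf_i(t)+\frac{\epsilon}{N-1}\sum_{j:j\ne i}f_j(\sigma(t)),\qquad t\in[a+H,b],
\end{equation}
and so
\begin{equation}\label{gron}
f_i(t)\ge e^{-K(t-s)}f_i(s),\qquad a+H\le s\le t\le b .
\end{equation}

\begin{oss}\label{red}
To prove $D(b)\le(1-\theta)D(a)$, it suffices to show, for each $e$, that all the $u_i$ or all the $g_i$ are at least $\theta$ on some subinterval of $[a,b]$ of length $H$. Indeed, by \eqref{reach} and Lemma \ref{max}, such a bound persists for all later times.
\end{oss}

The next lemma is where the minimum arises. Its proof uses that all agents have the same delay.

\begin{lem}\label{lift}
Let $a+H+\ell\le s\le b-H$, and let $S$ be a nonempty set of agents with $u_i\ge1/2$ on $[s-H-\ell,s]$ for $i\in S$. Then, for all $j$,
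$$u_j\ge\theta:=\frac14\min\left\{\frac{|S|\epsilon}{NK},\,e^{-KH}\right\}\qquad\text{on }[s,s+H].$$
\end{lem}
\begin{proof}
For $i\in S$, \eqref{gron} gives $u_i\ge e^{-KH}/2>\theta$ on $[s,s+H]$. Put $F:=|S|\epsilon/(2N)$, so that $\theta\le F/(2K)$. For $j\notin S$, \eqref{ineq} gives $\dot u_j\ge F-Ku_j$ on $[s-\ell,s]$, whence $u_j(s)\ge(1-e^{-1})F/K>\theta$.

Suppose that $t\in(s,s+H]$ is the first time at which $u_j(t)=\theta$ for some $j$. Then $j\notin S$ and $\dot u_j(t)\le0$. If $\sigma(t)\le s$, then $\sigma(t)\in[s-H,s]$ and $\dot u_j(t)\ge F-K\theta>0$. If $\sigma(t)>s$, then $u_l(\sigma(t))\ge\theta$ for all $l$, strictly for $l\in S$, and again $\dot u_j(t)>0$. Both cases are impossible.
\end{proof}

\begin{lem}\label{A}
Let $[a,b]$ be $(H,\epsilon)$-admissible with $b-a=8H$, and let $\Lambda:=\min\{N,(KH)^2\}$. Then
$$D(b)\le\left(1-\frac1{160}\min\left\{\frac{\epsilon}{K\Lambda},\,e^{-KH}\right\}\right)D(a).$$
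\end{lem}
\begin{proof}
We use Remark \ref{red}. Fix $e$ and shift time so that $a=0$. Put
$$\delta:=\tfrac12e^{-KH-2},\qquad J:=[3H,7H],\qquad P:=\{i:\ \min_Jg_i\le\delta\}.$$
If $P$ is empty, all the $g_i$ exceed $\delta$ on $J$ and we are done. Otherwise there are two cases.

\smallskip
\emph{Case I: $|P|\ge N/(8KH)$.} Divide $J$ into at most $5KH$ intervals of length at most $\ell$. One of them, with left endpoint $s$, has the following property: for each $i$ in a set $S$ with $|S|\ge\max\{1,|P|/(5KH)\}$, it contains a time at which $g_i\le\delta$. By \eqref{gron},
$$g_i\le\delta e^{K(H+2\ell)}=\tfrac12\qquad\text{on }[s-H-\ell,s],\quad i\in S.$$
Since $|S|/N\ge1/(40\Lambda)$, Lemma \ref{lift} gives the claim.

\smallskip
\emph{Case II: $1\le|P|<N/(8KH)$.} Here $N>8$, so $|P|/(N-1)\le1/(7KH)\le1/7$. If all the $u_k$ are at least $\epsilon/(12K)$ on $[5H,6H]$, we are done. Otherwise $u_k(t')<\epsilon/(12K)$ for some $k$ and some $t'\in[5H,6H]$. Integrating \eqref{ineq} over $I:=[t'-\ell,t']\subset[4H,6H]$, we find
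$$\int_I\sum_{j:j\ne k}u_j(\sigma(t))\,dt\le\frac{3(N-1)}{\epsilon}\,u_k(t')\le\frac{(N-1)\ell}4 .$$
Hence $F(t):=\frac{\epsilon}{2(N-1)}\sum_{j\notin P}g_j(\sigma(t))$ satisfies
$$\int_IF\,dt\ge\frac{\epsilon\ell}2\left(1-\frac17-\frac14\right)\ge\frac{\epsilon}{4K}.$$
Let $i\in P$. For $t\in[4H,7H]$ we have $\sigma(t)\in J$, so $g_j(\sigma(t))>\delta$ for $j\notin P$. Splitting the equation for $g_i$ into the terms $j\notin P$ and $j\in P$, we obtain
$$\dot g_i(t)\ge F(t)-\frac{g_i(t)}{7H}\qquad\text{whenever } t\in[4H,7H],\ g_i(t)\le\delta/2 .$$
Now take $t\in[6H,7H]$. If $g_i\le\delta/2$ throughout $[4H,t]$, then $g_i(t)\ge e^{-3/7}\int_IF\ge\epsilon/(8K)$. If not, we start from the last time in $[4H,t]$ at which $g_i\ge\delta/2$ and get $g_i(t)\ge e^{-3/7}\delta/2\ge\delta/4$. The agents outside $P$ have $g_i>\delta$ on $J$. So all the $g_i$ are at least $\min\{\epsilon/(8K),\delta/4\}$ on $[6H,7H]$, which proves the claim.
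\end{proof}

For small $\epsilon$, Lemma \ref{A} gives a contraction rate of order $\epsilon/H$. The loss of the factor $H$ reflects the inertia of a cluster which interacts strongly with its own past. When $r\psi(r)$ is bounded, a moving cluster has much less inertia.

\begin{lem}\label{B}
Assume $r\psi(r)\le\kappa$ for all $r$. Let $[a,b]$ be $(H,\epsilon)$-admissible with $b-a=(N+4)H$, and let $Q:=2+\min\{NKH,\,2\kappa/D(a)\}$. Then
$$D(b)\le(1-\nu H)D(a),\qquad \nu:=\frac14\min\left\{\frac{\epsilon}{NQ},\,\frac{e^{-(N+3)KH}}{(N+1)H}\right\}.$$
\end{lem}
\begin{proof}
Write $D=D(a)$ and $L=(N+1)H$, and shift time so that $[a,b]=[-2H,L+H]$. Fix $e$. Replacing $(e,m,M)$ by $(-e,-M,-m)$ if necessary, we assume $M\ge D/2$.

If all the $u_k$ are at least $\frac12e^{-(N+3)KH}$ on $[L,L+H]$, Remark \ref{red} applies. Otherwise, by \eqref{gron}, some agent $k$ satisfies
\begin{equation}\label{low}
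g_k\ge\tfrac12\qquad\text{on }[-H,L].
\end{equation}
Label the agents so that the numbers $p_j:=\langle x_j(-H),e\rangle$ are nondecreasing in $j$. Define
$$z_N:=0,\qquad z_{j+1}-z_j:=\min\left\{\frac{p_{j+1}-p_j}M,\,H\right\}.$$
Then $-(N-1)H\le z_j\le0$. For $s\in[0,H]$ and all $j,l$,
\begin{equation}\label{z}
s+z_j-z_l\le\min\left\{NH,\ \Big(s+\frac{p_j-p_l}M\Big)_+\right\}.
\end{equation}
This is clear for $j\ge l$. For $j<l$, either $z_l-z_j=(p_l-p_j)/M$, or $z_l-z_j\ge H$ and the left-hand side is nonpositive.

We claim that
\begin{equation}\label{bar}
g_j(t)\ge\nu(t+z_j),\qquad t\in[-H,L],\quad j=1,\dots,N .
\end{equation}
This holds on $[-H,0]$. It is therefore enough to prove that $\dot g_j(t)>\nu$ whenever $t\in[0,L]$, \eqref{bar} holds for all agents up to time $t$, and equality holds at $(j,t)$.

At such a point, $g_j(t)\le\nu L\le\frac14e^{-(N+3)KH}$. Thus $j\ne k$, and \eqref{gron} gives $\int_{-H}^tg_j\le1/(4K)$. Let $r_l:=|x_j(t)-x_l(\sigma(t))|$. Since $\langle\dot x_i,e\rangle=M-Dg_i$,
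$$M\tau(t)+p_j-p_l=\langle x_j(t)-x_l(\sigma(t)),e\rangle+D\int_{-H}^tg_j-D\int_{-H}^{\sigma(t)}g_l\le r_l+\frac D{4K}.$$
Together with \eqref{z} and $M\ge D/2$, this yields
$$\psi(r_l)\big(\tau(t)+z_j-z_l\big)\le\min\left\{NKH,\,\frac{\kappa+D/4}M\right\}\le Q-1 .$$
For $l\ne j,k$, \eqref{bar} gives $g_l(\sigma(t))-g_j(t)\ge-\nu(\tau(t)+z_j-z_l)$. For $l=k$, \eqref{low} gives $g_k(\sigma(t))-g_j(t)\ge1/4$. Consequently
$$\dot g_j(t)\ge\frac{\epsilon}{4(N-1)}-\nu(Q-1)>\nu ,$$
and \eqref{bar} follows. In particular all the $g_j$ are at least $\nu H$ on $[L-H,L]$, and Remark \ref{red} concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
As in \cite{HaLiu,Cartabia,Cont}, the growth of the spatial diameter is paid for by a decrease of the velocity diameter. Since our contraction rate depends on time, we must also control how long the group takes to reach a given size. Put
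$$X(t):=X_0+\int_0^tD(s)\,ds,\qquad X_\infty:=\lim_{t\to\infty}X(t),$$
so that $d_X(t)\le X(t)\le X_0+2Rt$. We shall prove that $X_\infty<\infty$.

Let $q=1$ in case (a) and $q=N+3$ in case (b). Fix $p\in(1,\sqrt2)$ with $p^3q\gamma<1$. Below, the positive constants $c,C$ and the meaning of ``large'' depend only on $\psi,h,R,X_0$ and, in case (b), on $N$.

\smallskip
\emph{Step 1: a decay estimate.} For $s\ge T_0$ we have $\sigma(s)\ge0$, hence $|x_i(s)-x_j(\sigma(s))|\le X(s)+Rh(s)$. Therefore, if $H\ge h(2b)$,
\begin{equation}\label{adm}
[a,b]\subset[T_0,\infty)\ \text{ is }\ \big(H,\phi(X(b)+RH)\big)\text{-admissible}.
\end{equation}
For large $t$ and $H=h(2t)$, the interval $[t/2,t]$ contains at least $t/(32H)$ consecutive intervals of length $8H$. Lemma \ref{A}, with $\Lambda\le(KH)^2$, gives
\begin{equation}\label{block}
D(t)\le D_0\exp\left(-\frac{ct}H\min\left\{\frac{\phi(X(t)+RH)}{H^2},\,e^{-KH}\right\}\right),\qquad H=h(2t).
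\end{equation}

\emph{Step 2: slow expansion stops.} Call $r$ \emph{good} if $\phi(4r)\ge r^{-p}$. We claim that, for every large good $r$,
\begin{equation}\label{trap}
X(r^{p^2})\le r\quad\Longrightarrow\quad X_\infty\le2r .
\end{equation}
Let $t\ge r^{p^2}$ be such that $X(t)\le2r$, and let $H=h(2t)$. Since $r$ is good and \eqref{sub} holds,
$$\phi(X(t)+RH)\ge\min\{\phi(4r),\phi(2RH)\}\ge t^{-1/p}.$$
Also $e^{-KH}\ge t^{-1/p}$, because $\gamma<1/p$. So \eqref{block} gives
$$D(t)\le2R\exp\big(-c\,t^{1-1/p}(\log t)^{-3}\big).$$
For large $r$, the integral of the right-hand side over $[r^{p^2},\infty)$ is less than $r$. Thus, if $X(r^{p^2})\le r$, the function $X$ never reaches $2r$, which proves \eqref{trap}. (A degenerating decay estimate is integrated in a similar way in \cite{CCP2}.)

\smallskip
\emph{Step 3: dyadic scales.} Let $r_1$ be a large power of $2$. Denote by $\mathcal G$ the set of good powers of $2$ with $r_1\le r<X_\infty/2$. For $r\in\mathcal G$, let $a_r$ and $b_r$ be the first times at which $X$ equals $r/2$ and $r$. The intervals $[a_r,b_r]$ have disjoint interiors. The linear bound on $X$ gives $a_r\ge T_0$, and \eqref{trap} gives $b_r\le r^{p^2}$.

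Set $H=H_r:=h(2r^{p^2})$. By \eqref{env} and the choice of $p$, for $r_1$ large,
\begin{equation}\label{Hr}
H\le C_hh(r)\le C\log r,\qquad e^{-qKH}\ge r^{-1/p}.
\end{equation}
By \eqref{adm}, the interval $[a_r,b_r]$ is $(H,\phi(4r))$-admissible. Let $L=8H$ in case (a) and $L=(N+4)H$ in case (b). Put $t_n:=a_r+nL$ and $\bar n:=\lfloor(b_r-a_r)/L\rfloor$. Since $D$ is nonincreasing and at most $2R$,
\begin{equation}\label{sum}
L\sum_{n=0}^{\bar n-1}D(t_n)\ge\frac r2-2RL\ge\frac r4 .
\end{equation}

\emph{Step 4: case {\rm(a)}.} Apply Lemma \ref{A} on each $[t_n,t_{n+1}]$ and use \eqref{Hr} and \eqref{sum}:
$$D(a_r)-D(b_r)\ge\frac{c\,r}{h(r)}\min\left\{\frac{\phi(4r)}{\min\{N,h(r)^2\}},\,r^{-1/p}\right\}.$$
The left-hand side is at most $2R$, while $r^{1-1/p}/h(r)\to\infty$. So, for $r_1$ large, the minimum is its first entry. Summing over $\mathcal G$, we obtain
$$\sum_{r\in\mathcal G}\frac{r\phi(4r)}{h(r)\min\{N,h(r)^2\}}\le C .$$
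The powers of $2$ which are not good satisfy $r\phi(4r)<r^{1-p}$, so they may be added to the sum at the cost of a larger $C$. By the monotonicity of $\phi$ and $h$, each term controls the corresponding integral over $[4r,8r]$. These intervals cover $[4r_1,X_\infty)$, and so
$$\int_0^{X_\infty}\frac{\phi(s)}{h(s)\min\{N,h(s)^2\}}\,ds\le C,$$
with $C$ independent of $N$. By (a), $X_\infty$ is finite. If $\int_0^\infty\phi/h^3=\infty$, the same inequality bounds $X_\infty$ in terms of $\psi,h,R,X_0$ alone.

\smallskip
\emph{Step 5: case {\rm(b)}.} Suppose that $X_\infty=\infty$, so that $D$ is always positive. On $[t_n,t_{n+1}]$, the number $Q$ of Lemma \ref{B} satisfies both $Q\le(N+2)KH$ and $Q\le(4R+2\kappa)/D(t_n)$. Hence $1/Q\ge c(D(t_n)+1/H)$, and Lemma \ref{B} with \eqref{Hr} gives
$$D(t_n)-D(t_{n+1})\ge cHD(t_n)\min\left\{\phi(4r)\Big(D(t_n)+\frac1H\Big),\,\frac{r^{-1/p}}H\right\}.$$
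The first entry is at most $\kappa(2R+K)/(4r)$, so it is the smaller one if $r_1$ is large.

Fix $s\ge r_1$ and put $E(t):=D(t)+1/(C_hh(s))$. For $r\in\mathcal G$ with $r\le s$ we have $E\le D+1/H_r$. Therefore
$$\log E(t_n)-\log E(t_{n+1})\ge\frac{D(t_n)-D(t_{n+1})}{E(t_n)}\ge cH_rD(t_n)\phi(4r).$$
Summing over $n$ by means of \eqref{sum}, and then over $r$, we get
$$c\sum_{r\in\mathcal G,\ r\le s}r\phi(4r)\le\log\big(1+2RC_hh(s)\big).$$
We add the powers of $2$ which are not good and compare with an integral, as in Step 4. This gives $\Phi(s)\le C\log(2+h(s))$ for all $s\ge r_1$, contrary to (b).

\smallskip
\emph{Step 6: conclusion.} In both cases $d_X\le X\le d^*$ for a finite $d^*$, and \eqref{decay} follows from \eqref{block}. Since $d^*+Rh\le(Kd^*+R)h$, condition \eqref{sub} shows that the exponent in \eqref{decay} has modulus at least $t^{1-\gamma-o(1)}$. In particular $d_V(t)\to0$.
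\end{proof}

\section{Proof of Theorem \ref{sharp}}

In (i) and (ii) the retarded time $\sigma(t)$ is frozen on suitable intervals, a classical device for producing oscillations in equations with variable delay. In (i), a decaying $\psi$ would weaken the interaction with a frozen point, so for most of the time we let each agent follow the past trajectory of the other at a short distance. A splitting into two pairs, as in (iii), was observed numerically in \cite{CH} for normalized weights and an integrable kernel.

\begin{proof}[Proof of {\rm(i)}]
Choose $0<\lambda<\lambda_1<K$, $\omega\in(0,1)$ and $\zeta>1$ with $K\zeta/(\omega\lambda)\le\gamma_0$. Take $B>2+2/\lambda$ so large that $\eta:=e^{-\lambda(B-1)}$ satisfies
$$4\eta\le1-\omega,\qquad\lambda_1(1-\eta)>\lambda .$$
Then take $A>0$ such that $\psi\ge\lambda_1$ on $[0,3AB]$. Starting from $\alpha_0:=1$, define for $n\ge0$
$$\xi_n:=\frac{\zeta}{2\lambda}\log(n+n_0),\qquad W_n(y):=\alpha_n-2e^{-\lambda(y+\xi_n-1)},\qquad\alpha_{n+1}:=W_n(\xi_{n+1}).$$
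We have $0<\alpha_n-\alpha_{n+1}\le2e^\lambda(n+n_0)^{-\zeta}$. So we can fix $n_0$ such that $\xi_0\ge B$, $\xi_{n+1}-\xi_n\le1$ and $\alpha_n\ge(1+\omega)/2$ for all $n$.

We look for a solution on a line, with $x_1=-x_2=Ay$. Writing $w=\dot y$, system \eqref{cs} becomes
$$\dot w(t)=-\psi\big(A|y(t)+y(\sigma(t))|\big)\big(w(\sigma(t))+w(t)\big).$$
We construct $y$ and $\sigma$ together on consecutive intervals $I_n=[t_n,t_{n+1}]$. On $I_n$ put $y_n:=(-1)^ny$ and $w_n:=(-1)^nw$. We require
\begin{equation}\label{ind}
y_n(t_n)=-\xi_n,\quad y_n(t_{n+1})=\xi_{n+1},\qquad|w_n|\le1\ \text{ and }\ w_n\ge W_n(y_n)\ \text{ on }I_n .
\end{equation}
The initial datum is $y(t)=\xi_1+t$, $w=1$ on $I_0=[-\xi_0-\xi_1,0]$, which satisfies \eqref{ind}.

Let $n\ge1$ and assume \eqref{ind} for $n-1$. For $y\ge B-\xi_{n-1}$ we have $W_{n-1}(y)\ge\alpha_{n-1}-2\eta\ge\omega$. Thus $y_{n-1}$ passes each level $y\in[B-\xi_{n-1},\xi_n]$ exactly once, with speed at least $\omega$, at a time $s(y)\in I_{n-1}$. The function $s$ is continuous and $s(\xi_n)=t_n$. Set
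$$Y(y):=\min\big\{\xi_n,\ \max\{y,1-\xi_n\}+B\big\}\in[B-\xi_{n-1},\xi_n].$$
On $[t_n,t_n+1]$, let $\sigma$ go affinely from $t_{n-1}$ to $s(Y(-\xi_n))$. Afterwards let $\sigma(t):=s(Y(y_n(t)))$, until the first time $t_{n+1}$ at which $y_n=\xi_{n+1}$. Since $\sigma(t)\in I_{n-1}$, we have to solve the ordinary differential equation
\begin{equation}\label{leg}
\dot y_n=w_n,\qquad\dot w_n=\psi\big(A|y_n-y_{n-1}(\sigma)|\big)\big(w_{n-1}(\sigma)-w_n\big).
\end{equation}
Its right-hand side is continuous, so it has a solution, and the bound $|w_n|\le1$ is preserved. In particular $y_n\le1-\xi_n$ on $[t_n,t_n+1]$, so $\sigma$ is continuous at $t_n+1$.

For $t\ge t_n+1$, as long as $y_n\ge-\xi_n-B$, we have $|y_n-Y(y_n)|\le3B$. The weight in \eqref{leg} is then at least $\lambda_1$, and $w_{n-1}(\sigma)\ge\omega$. By comparison, $w_n(t)\ge\omega-2e^{-\lambda(t-t_n-1)}$, and integration gives
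\begin{equation}\label{adv}
y_n(t)>-\xi_n-B+\omega(t-t_n).
\end{equation}
Hence the restriction on $y_n$ is never violated, and $t_{n+1}$ is finite. Also $\sigma(t_{n+1})=t_n$, which matches the definition of $\sigma$ on $I_{n+1}$.

It remains to check that $w_n\ge W_n(y_n)$. On $[t_n,t_n+1]$ we have $W_n(y_n)\le\alpha_n-2<-1$. Suppose that equality first occurs at a later time, and put $E:=\alpha_n-W_n(y_n)>0$ at that time. Then $\dot w_n\le\frac d{dt}W_n(y_n)=\lambda Ew_n\le\lambda E$. If $Y(y_n)=\xi_n$, then $w_{n-1}(\sigma)\ge\alpha_n$. Otherwise $Y(y_n)\ge y_n+B$, and
$$w_{n-1}(\sigma)\ge W_{n-1}(y_n+B)\ge\alpha_n-\eta E .$$
In both cases \eqref{leg} gives $\dot w_n\ge\lambda_1(1-\eta)E>\lambda E$, a contradiction. This completes the induction.

For $t\in[t_n+1,t_{n+1}]$ we have $Y(y_n)\ge y_n-1$, so \eqref{adv} yields
$$\tau(t)=(t-t_n)+(t_n-\sigma(t))\le\frac{y_n+\xi_n+B}{\omega}+\frac{\xi_n-Y(y_n)}{\omega}\le\frac{2\xi_n+B+1}{\omega}.$$
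On $[t_n,t_n+1]$ we have $\tau\le1+|I_{n-1}|$, and the same bound follows from $|I_{n-1}|\le(2\xi_n+B)/\omega$. Since $t_n\ge n-1$, we conclude that $\limsup K\tau(t)/\log t\le K\zeta/(\omega\lambda)\le\gamma_0$. Finally, $d_X(t_n)=2A\xi_n\to\infty$ and $d_V(t_n)\ge2A\omega$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Fix $\lambda\in(1/2,1)$ with $\lambda\gamma_0>2$. Let $\psi=1$ on $[0,1/2]$ and $\psi=\lambda$ on $[1,\infty)$, with $\psi$ affine in between, so that $K=1$. Put $L_n:=\frac{\gamma_0}2\log(n+n_0)$, where $n_0$ is so large that $L_0>5$ and $\sum_{n\ge0}2e^{-\lambda(L_n-5)}\le1/40$. Define $t_n$ by $t_1=0$ and $t_{n+1}-t_n=L_n$ for $n\ge0$. Set $\sigma(0)=t_0$ and, for $n\ge1$,
$$\sigma=t_{n-1}\ \text{ on }[t_n+1,t_n+2]\cup[t_n+5,t_{n+1}],\qquad\sigma=t_n\ \text{ on }J_n:=[t_n+3,t_n+4],$$
with affine interpolation elsewhere. Then $0\le\tau\le2L_n+1$ on $[t_n,t_{n+1}]$, so $\limsup\tau(t)/\log t\le\gamma_0$.

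Let $e_1,e_2$ be orthonormal. We take a solution in which agents $1,\dots,N-1$ coincide and move on the line $\RR e_1$, while agent $N$ moves on $e_2+\RR e_1$. Write $v_i=w_ie_1$ and $A:=1/8$. On $[t_0,0]$, let every $w_i$ go affinely from $A$ to $-A$. Then $|w_i|\le A$ at all times.

Let $\alpha_n:=\min_i(-1)^nw_i(t_n)/A$, so that $\alpha_0=\alpha_1=1$. The total weight acting on each agent is at least $\lambda$. Comparison on $[t_n+5,t_{n+1}]$ therefore gives $\alpha_{n+1}\ge\alpha_{n-1}-2e^{-\lambda(L_n-5)}$. Thus $\alpha_n\ge39/40$ for all $n$.

Let $n\ge2$ be even. On $[t_n+1,t_n+2]$ all delayed velocities are negative, so $w_1(t_n+2)\le e^{-1/2}A$. Since $\frac d{dt}(A-w_1)\ge-(A-w_1)$, we get $A-w_1\ge e^{-2}(1-e^{-1/2})A>A/20$ on $J_n$. Hence
$$w_1(t_n)-w_1(t)\ge A/40,\qquad t\in J_n .$$
On $J_n$ we have $|x_1(t)-x_1(t_n)|\le4A=1/2$, while points on different lines are at distance at least $1$. So \eqref{cs} gives
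$$\dot w_1(t)-\dot w_N(t)\ge\frac{(N-2)(1-\lambda)}{N-1}\big(w_1(t_n)-w_1(t)\big)-d_V(t_n)-d_V(t),\qquad t\in J_n.$$
If $d_V\to0$, the integral of the left-hand side over $J_n$ tends to $0$, whereas that of the right-hand side has a positive lower limit. So $d_V\not\to0$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Here $\phi=\psi$. Put $n:=\lfloor N/2\rfloor\ge2$ and $B:=16/\psi(1)$, and choose $x_0\ge1$ with $\psi(x_0)\le\psi(1)/8$. On a line, place $n$ agents at $x(t)$ and $n$ agents at $-x(t)$. If $N$ is odd, the remaining agent is placed at rest at the origin, where it stays by symmetry. We look for an increasing $x$, with $\dot x=w(x)$, and define the delay by $x(\sigma(t))=x(t)-1$. Then \eqref{cs} reduces to
\begin{equation}\label{two}
(N-1)\,ww'=(n-1)\psi(1)\Delta-n\psi(2x-1)(\Delta+2w)-(N-2n)\psi(x)w,
\end{equation}
where $w=w(x)$ and $\Delta:=w(x-1)-w(x)$. We set $w=1$ on $[x_0-1,x_0]$ and solve \eqref{two} for $x\ge x_0$ by the method of steps, as long as $w>0$. The right-hand side is negative when $\Delta\le0$, so $w\le1$.

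We claim that
$$w(x)>W(x):=\tfrac12e^{-B(\Phi(x)-\Phi(x_0-1))}.$$
This holds on $[x_0-1,x_0]$. At a first point $x>x_0$ of equality we would have $w'(x)\le W'(x)<0$. We would also have $w(x-1)\ge W(x-1)\ge e^{B\psi(x)}w(x)$, and hence $\Delta\ge B\psi(x)w$. Since $\frac{n-1}{N-1}\ge\frac14$, $\frac n{N-1}\le1$, $\frac N{N-1}\le2$ and $\psi(2x-1)\le\psi(x)$, equation \eqref{two} gives
$$ww'\ge\Big(\frac{\psi(1)}4-\psi(x)\Big)\Delta-2\psi(x)w\ge\Big(\frac{B\psi(1)}8-2\Big)\psi(x)w=0,$$
a contradiction. So $w$ exists on $[x_0-1,\infty)$ and $W<w\le1$.

Let $x$ solve $\dot x=w(x)$, with $x(t)=x_0+t$ on $[-1,0]$. Then $x(t)\le x_0+t$ and $d_X(t)=2x(t)\to\infty$. The corresponding delay is continuous, and the concavity of $\Phi$ gives
$$\tau(t)=\int_{x(t)-1}^{x(t)}\frac{dy}{w(y)}\le\frac1{W(x_0+t)}\le2e^{B\Phi(t+1)}\le2e^{BK}e^{B\Phi(t)} .$$
This is the required bound.
\end{proof}

\end{document}
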